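# Model-Free Robust Reinforcement Learning Can Reproduce the Model-Based Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

The best guarantees in distributionally robust reinforcement learning (DR-RL) belong to the plug-in method, which stores an empirical transition model. We show that the model need not be stored. Our algorithm uses memory of the order of a $Q$-table, up to logarithms, and applies to every $\phi$-divergence ball and every optimal transport ball. With $(1+\alpha)n$ samples per state-action pair, it solves the empirical robust MDP defined by $n$ of them to accuracy $\widetilde O((\alpha n)^{-3/4})$, below the statistical scale $n^{-1/2}$. Model-free learning therefore inherits the instance-dependent errors, limit laws and asymptotic efficiency of the plug-in method. We also determine the minimax sample complexity for KL uncertainty, which was open even for model-based methods. For horizon $H$, radius $\sigma$ and smallest positive transition probability $p_\wedge$, it is $\widetilde\Theta\big(SAH^3\epsilon^{-2}[1+(e^\sigma-1)H+\sigma\min\{1,\sigma H\}/p_\wedge]\big)$ under mild conditions on the parameters, and our algorithm attains it.

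## 1 Introduction

A policy trained in a simulator may fail in an environment that differs only slightly from it. DR-RL protects against this by optimizing the worst-case return over an uncertainty set around the nominal dynamics (Iyengar, 2005; Nilim and El Ghaoui, 2005).

With $S$ states and $A$ actions, a model-based learner estimates up to $S^2A$ transition probabilities and solves the resulting empirical problem. A model-free learner keeps only $\widetilde O(SA)$ numbers. This restriction is harder to meet in DR-RL than in ordinary RL. The robust Bellman operator is nonlinear in the nominal distribution, and the statistics needed to evaluate it change with the value function.

Wang, Zou and Wang (2024) gave finite-sample model-free guarantees for total variation (TV), $\chi^2$ and KL balls, using a thresholded multi-level Monte Carlo estimator. Their bounds scale as $H^5$, where $H=(1-\gamma)^{-1}$, and they anticipated that model-based complexity could be reached. We prove a stronger statement: a model-free learner can compute the model-based solution itself, up to a lower-order error, on every instance.

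### 1.1 Major Contributions

**We give a model-free algorithm that solves the empirical robust MDP without storing it.** The algorithm reads a main batch once, keeps a constant number of statistics per state-action pair, and completes the computation with a smaller auxiliary sample (Theorem 4.1). It needs no action gap, no unique optimal policy and no smoothness of the divergence. For $\phi$-divergences, $p_\wedge$ enters only the lower-order error. With $(1+o(1))n$ samples, the output has the same limit law as the plug-in estimator (Corollary 4.3).

**We determine the minimax sample complexity for KL uncertainty.** The best previous upper and lower bounds differ by polynomial factors. We improve both until they match up to logarithms, and our upper bound is model-free (Theorems 4.4 and 4.5). Table 1 shows one regime.

| Reference | Model-free | Sample size divided by $SA/\epsilon^2$ |
|---|---|---|
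| Wang, Zou and Wang (2024) | yes | $H^5/p_\wedge^2$ |
| Wang, Si, Blanchet and Zhou (2023), small $\sigma$ only | yes | $H^4/p_\wedge^3$ |
| Li, Wang and Si (2025) | no | $H^4/p_\wedge$ |
| Wang, Deng, Bastian and Zou (2026) | no | $\sqrt\sigma H^4+H^3\min\{e^{\sigma/p_\wedge},\sqrt\sigma/p_\wedge\}$ |
| Their lower bound | – | $\sigma H^4+\sigma^2H^2/p_\wedge$ |
| **This work, upper and lower bound** | **yes** | $\sigma H^4+\sigma H^3/p_\wedge$ |

*Table 1: KL uncertainty with $\max\{1/H,Cp_\wedge\}\le\sigma<1$. Logarithms are omitted.*

### 1.2 Related Works

**Model-based Methods for DR-RL.** Yang, Zhang and Zhang (2022) proved finite-sample bounds and asymptotic normality for the plug-in method. Shi et al. (2023) obtained minimax bounds for TV and nearly matching bounds for $\chi^2$. The closest work on KL is Wang, Deng, Bastian and Zou (2026). Like them, we control the dual variance through the variance under a worst-case distribution. Our quadratic comparison is a one-step form of the total variance argument of Azar et al. (2013); Chen et al. (2026) use related comparison functions.

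**Model-free Methods for DR-RL.** Liu et al. (2022) introduced multi-level Monte Carlo to robust $Q$-learning. Jiao and Li (2026) come within a factor $H$ of the minimax rate for TV, even from a single trajectory. Wang and Zhang (2026) prove a central limit theorem for an approximate robust recursion.

**Origins of our techniques.** Frostig et al. (2015) compete with the empirical risk minimizer in one pass, for smooth strongly convex losses. For ordinary MDPs, variance reduction gives minimax rates (Sidford et al., 2018; Wainwright, 2019) and, under regularity conditions, instance-optimal ones (Khamaru et al., 2021). We borrow monotone iterates from Sidford et al., bounded steps from Jin et al. (2024), telescoping over levels from Giles (2008), and barycentric spanners from Awerbuch and Kleinberg (2008). Our decoupling step is a description-length argument as in Dwork et al. (2015). The new ingredient is the localized interpolation of the dual objective.

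## 2 Preliminaries and Problem Formulations

### 2.1 Markov Decision Processes

The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. The rewards $r(s,a)\in[0,1]$ are known, and $\gamma\in(0,1)$ is the discount factor. A generative model returns independent samples from the nominal distributions $p_{s,a}$.

We write $pV=\sum_xp(x)V(x)$ and $\operatorname{sp}(V)=\max V-\min V$. The norm $\|\cdot\|$ is the sup norm, and vector operations are coordinatewise. The letters $C,c$ denote universal constants, and $\widetilde O$ hides logarithms of all parameters.

### 2.2 Distributionally Robust MDPs

An uncertainty rule assigns to each distribution $p$ a compact set of distributions $\mathcal P(p)\ni p$. Define
$$\rho(p,V)=\min_{q\in\mathcal P(p)}qV,\qquad \mathcal T^\pi V(s)=r(s,\pi(s))+\gamma\rho(p_{s,\pi(s)},V),\qquad \mathcal TV=\max_\pi\mathcal T^\pi V.$$
The robust values $V^\pi$ and $V^*$ are the fixed points of $\mathcal T^\pi$ and $\mathcal T$ (Iyengar, 2005). The map $\rho(p,\cdot)$ is monotone and commutes with adding constants. Hence
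$$V\le\mathcal T^\pi V+b\ \Rightarrow\ V\le V^\pi+Hb,\qquad\quad V\ge\mathcal TV\ \Rightarrow\ V\ge V^*.\tag{1}$$
Hats denote the same objects for the empirical distributions $\hat p_{s,a}$ of a batch. Thus $\hat V^*$ is the plug-in estimator.

We consider two families of rules, each with radius $\sigma>0$.

- **$\phi$-divergence balls.** Let $\phi\ge0$ be convex on $(0,\infty)$, with $\phi(1)=0$ and $\phi(0)=\phi(0+)$. The ball with *cap* $\kappa\in(1,\infty]$ consists of the distributions $q(x)=p(x)w(x)$ with $0\le w\le\kappa$ and $p\,\phi(w)\le\sigma$. The usual ball has $\kappa=\infty$. The cap has no effect if all positive entries of $p$ are at least $1/\kappa$. KL has $\phi(w)=w\log w-w+1$, and $\chi^2$ has $\phi(w)=(w-1)^2$.
- **Transport balls.** Given a cost $c(x,y)\ge0$ with $c(x,x)=0$, the ball contains the distributions reachable from $p$ at expected cost at most $\sigma$. This includes Wasserstein balls. TV is the case $c(x,y)=\mathbf 1\{x\ne y\}$.

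### 2.3 Strong Duality

Our analysis uses only the following properties of the dual problem. Let $\mathcal V=[0,2H]^{\mathcal S}$.

**Definition 2.1.** A *dual scheme* consists of a convex set $\Theta\subset\mathbb R^k$, a finite grid $\mathcal G\subset\Theta$, features $\Phi:\mathcal G\to\mathbb R^d$ that include $1,\theta_1,\dots,\theta_k$, and vectors $g_\theta(V)\in[-M,M]^{\mathcal S}$, where $M\ge1$. It has accuracy $\xi$ and parameters $B\ge H$, $L\ge0$ if the following hold for all $p$ and all $V,V'\in\mathcal V$.

- **(D1)** The gap $\Gamma_\theta(p,V)=\rho(p,V)-p\,g_\theta(V)$ is nonnegative on $\Theta$, and is at most $\xi$ at some grid point.
- **(D2)** Each coordinate of $g_\theta(V)$ is concave in $\theta$ and nondecreasing in $V$.
- **(D3)** $\|g_\theta(V)-g_\theta(V')\|\le B+L\|V-V'\|$. Moreover, for each $\Gamma\ge0$, each coordinate of $g_\theta(V)$ is within $B+L\Gamma$ of a linear function of $\Phi(\theta)$ on $\{\theta\in\mathcal G:\Gamma_\theta(p,V)\le\Gamma\}$.

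Condition (D3) always holds with $B\ge2M$ and $L=0$. Its general form is needed only for the uncapped $\chi^2$ ball.

For the two families we use, respectively,
$$g_{\mu,\lambda}(V)(x)=V(x)-\lambda\sigma+\inf_{0\le w\le\kappa,\ \phi(w)<\infty}\big\{(w-1)(V(x)-\mu)+\lambda\phi(w)\big\},\tag{2}$$
$$g_\lambda(V)(x)=\min_y\{V(y)+\lambda c(x,y)\}-\lambda\sigma.\tag{3}$$

**Lemma 2.2.** For every $\xi\in(0,1]$, these functions give dual schemes with $\log|\mathcal G|=O(\log(2M/\xi))$ and the following parameters.

| Uncertainty set | $d$ | $M$ | $B$ | $L$ |
|---|---|---|---|---|
| any $\phi$, cap $\kappa<\infty$ | 3 | $4\kappa H$ | $8\kappa H$ | 0 |
| any transport ball | 2 | $2H$ | $4H$ | 0 |
| $\chi^2$, no cap | 6 | $3H+2\sigma H^2/\xi$ | $5(1+\sigma)H$ | $2+\sigma+2\sigma H/\xi$ |

## 3 Model-free Multi-Level Interpolation Algorithm

Ordinary variance reduction stores one number, $\hat pU$, at a reference vector $U$. The robust analogue would be the entire function $\theta\mapsto\hat p\,g_\theta(U)$, because its maximizer can jump when $U$ changes slightly. We store this function at $d$ nearly optimal points and interpolate. The interpolation error need not be negligible, but it has small variance, so few new samples suffice to estimate it.

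The basic routine takes an initial vector $W\in[0,H]^{\mathcal S}$, a radius $\epsilon_0$, a tolerance $\zeta_0<\epsilon_0$ and a batch size $m_0$. It sets
$$h=\frac{\zeta_0}{4H},\quad J=\Big\lceil\log_2\frac{3\epsilon_0}{h}\Big\rceil,\quad\Delta_\ell=2^{J-\ell}h,\quad m_\ell=\Big\lceil C_1\iota^3\frac{(B+L\Delta_\ell)\Delta_\ell}{h^2}\Big\rceil\quad(1\le\ell\le J).$$
Here $\iota\ge C_0d\log\big(2dSA|\mathcal G|MH^2/(\zeta\delta)\big)$, where $\zeta\le\zeta_0$ is the final tolerance, $\delta$ is a failure probability, and $C_0,C_1$ are large constants.

Each level $\ell\in\{0,\dots,J\}$ has a reference vector $U_\ell$. It also has, for each state-action pair, a *record*: at most $d$ nodes $\theta_{\ell,i}\in\mathcal G$ with linearly independent features, and one number $y_{\ell,i}$ per node. We suppress the pair in the notation. Let $\mathcal G_\ell$ be the set of $\theta\in\mathcal G_{\ell-1}$ such that $\Phi(\theta)=\sum_ia_i\Phi(\theta_{\ell,i})$ with all $|a_i|\le1$. For such $\theta$, put
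$$f_\ell(\theta)=\sum_ia_i\,g_{\theta_{\ell,i}}(U_\ell),\qquad F_\ell(\theta)=\sum_ia_i\,y_{\ell,i}.$$
By convention, $\mathcal G_{-1}=\mathcal G$, $f_{-1}=0$ and $F_{-1}=0$.

A record at level $\ell$ is *refreshed* in three steps.

1. Draw $m_\ell$ new samples, with empirical distribution $\nu_\ell$. For $\theta\in\mathcal G_{\ell-1}$, define
$$G_\ell(\theta)=F_{\ell-1}(\theta)+\nu_\ell\big(g_\theta(U_\ell)-f_{\ell-1}(\theta)\big).\tag{4}$$
2. Let $\mathcal N_\ell=\{\theta\in\mathcal G_{\ell-1}:G_\ell(\theta)\ge\max G_\ell-2\Delta_\ell\}$. Choose nodes in $\mathcal N_\ell$ whose features form a basis of maximum volume for the span of $\Phi(\mathcal N_\ell)$. By Cramer's rule, $\mathcal N_\ell\subseteq\mathcal G_\ell$.
3. Let $y_{\ell,i}$ be $G_\ell(\theta_{\ell,i})$ rounded toward zero to a multiple of $h/(8dJ)$. Discard the samples.

**Algorithm 1: Refine$(W,\epsilon_0,\zeta_0,m_0)$**

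1. Set $V_0=(W-2\epsilon_0)_+$ and choose any policy $\pi$.
2. For $t=0,\dots,2^J-1$:
   - For each $\ell$ such that $2^{J-\ell}$ divides $t$, in increasing order, set $U_\ell=\min\{V_t+\Delta_\ell-h,H\}$ and refresh level $\ell$, one pair at a time.
   - During the refresh of level $J$, set $Q(s,a)=r(s,a)+\gamma\max G_J$.
   - If $\max_aQ(s,a)\ge V_t(s)+2h$, set $V_{t+1}(s)=\min\{V_t(s)+h,H\}$ and let $\pi(s)$ maximize $Q(s,\cdot)$. Otherwise keep $V_t(s)$ and $\pi(s)$.
3. Return $(V_{2^J},\pi)$.

**Algorithm 2: Multi-Level Interpolation, MLI$(\epsilon,\zeta,n_0,n)$**

1. Set $W=0$ and $\epsilon_0=H$.
2. While $\epsilon_0>8\epsilon$, replace $W$ by the value vector of Refine$(W,\epsilon_0,\epsilon_0/4,n_0)$ and halve $\epsilon_0$.
3. Return Refine$(W,8\epsilon,\zeta,n)$.

Ties are broken deterministically. Level 0 is refreshed once per call, and we call its samples the *main batch*. All other batches of the call are *auxiliary*.

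The sets $\mathcal G_\ell$ and $\mathcal N_\ell$ are never stored, since membership can be recomputed. Only one histogram, of length $S$, is held at a time. For fixed $d$, enumerating the candidate nodes takes polynomial time. We have not optimized this cost.

## 4 Sample Complexity

### 4.1 General Uncertainty Sets

**Theorem 4.1 (Reproducing the plug-in solution).** Let $0<\zeta\le\epsilon\le H$, and use a dual scheme of accuracy $\xi\le\zeta/(8H)$. Put $K=\log_2(2H/\epsilon)$, and let
$$n\ \ge\ n_0\ \ge\ C\iota^4\,\frac{H^2(B\epsilon+L\epsilon^2)}{\zeta^2}.\tag{5}$$
Suppose that, on the given instance, the plug-in estimator satisfies $\mathbb P(\|\hat V^*-V^*\|>\epsilon)\le\delta$ at each of the batch sizes $n_0$ and $n$.

Then MLI draws at most $n+2Kn_0$ samples per pair and stores $O(SAd^2\log(2H^2/\zeta))$ numbers. With probability at least $1-2K\delta$, its output satisfies
$$V\le\hat{\mathcal T}^\pi V,\qquad \hat V^*-\zeta\le V\le\hat V^\pi\le\hat V^*,\tag{6}$$
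where hats refer to the last main batch, of size $n$.

Take $\zeta=\epsilon$ and $n_0=n$. Whatever number of samples the plug-in method needs to reach accuracy $\epsilon$ on an instance, MLI reaches accuracy $2\epsilon$ with that number, up to logarithms, plus $\widetilde O(H^2B/\epsilon+H^2L)$. Taking $\zeta\ll\epsilon$ removes even the constant-factor overhead, and the result needs no assumption on the plug-in error.

**Corollary 4.2.** Consider a capped $\phi$-divergence ball or a transport ball. Let $\alpha\in(0,1]$ and $\alpha n\ge\widetilde\Omega(B^2)$. With suitable parameters, MLI uses at most $(1+\alpha)n$ samples per pair. On every instance, with probability at least $1-\delta$, it achieves (6) with
$$\zeta=\widetilde O\big(H^{3/2}B\,(\alpha n)^{-3/4}\big).$$

**Corollary 4.3 (First-order equivalence).** Consider any uncapped $\phi$-divergence ball or any transport ball. There are parameters, independent of the nominal kernel, for which MLI uses $(1+o(1))n$ samples per pair and, on every instance,
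$$\sqrt n\,\|V-\hat V^*\|\to0\quad\text{in probability.}$$

Every limit law of $\sqrt n(\hat V^*-V^*)$, Gaussian or not, is therefore also the limit law of $\sqrt n(V-V^*)$. If $V^*$ is differentiable in the kernel, with supports held fixed, then $\hat V^*$ is an efficient maximum likelihood estimator (van der Vaart, 1998, Chapter 8). In that case MLI is asymptotically efficient too.

### 4.2 KL Divergence

Consider kernels whose positive entries are at least a known number $p_\wedge$. Define
$$\Psi=H^3\Big[1+(e^\sigma-1)H+\frac{\sigma\min\{1,\sigma H\}}{p_\wedge}\Big].$$

**Theorem 4.4 (Upper bound).** Let $0<\sigma\le\log(1/p_\wedge)$ and $\epsilon\le\min\{1,\sigma H\}$. With $\widetilde O(SA\Psi/\epsilon^2)$ samples, MLI returns $(V,\pi)$ such that $\|V-V^*\|\le\epsilon$ and $\|V^\pi-V^*\|\le\epsilon$ with probability at least $1-\delta$.

**Theorem 4.5 (Lower bound).** Let $\iota_0=\log(H/p_\wedge)$. Suppose that $\gamma\ge1/2$, $A\ge32$, $S\ge C\iota_0\sqrt H$,
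$$p_\wedge\le ce^{-\sigma}\min\{1,\sigma+1/H\},\qquad\epsilon\le c\,\iota_0^{-2}\min\{1,\sigma H\}.$$
Any learner that, on every such instance, returns an $\epsilon$-optimal stationary policy with probability at least $3/4$ needs $cSA\Psi/(\iota_0^5\epsilon^2)$ samples. The learner may sample adaptively and use unlimited memory.

When $p_\wedge\le c/H$, the two bounds match for every radius up to $\log(1/p_\wedge)-C$. Radii above $\log(1/p_\wedge)$ were settled by Wang, Deng, Bastian and Zou (2026).

### 4.3 Total Variation and Chi-square Divergence

As a by-product, the same proof covers the other two standard sets, with no dependence on $p_\wedge$.

**Corollary 4.6.** For $\epsilon\le1$, the conclusion of Theorem 4.4 holds with
$$\widetilde O\Big(\frac{H^2\min\{H,1/\sigma\}}{\epsilon^2}+\frac{H^3}{\epsilon}\Big)\quad\text{and}\quad\widetilde O\Big(\frac{H^3(1+\sigma H)}{\epsilon^2}\Big)$$
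samples per pair, for TV ($\sigma\le1$) and $\chi^2$ respectively.

The leading terms agree with the lower bounds of Shi et al. (2023).

## 5 Proof Sketch

The reference vectors decrease toward the current iterate: $U_0\ge\dots\ge U_J=V_t$. By monotonicity, a dual variable that is optimal for $V_t$ was nearly optimal at every coarser level, so it has not been discarded.

At nearly optimal points, the interpolation error is a difference of two Jensen gaps. Each is nonnegative and has mean $O(\Delta_\ell)$. The error therefore has variance $O((B+L\Delta_\ell)\Delta_\ell)$, even when the dual is flat or nonsmooth. Level $\ell$ is refreshed $2^\ell$ times, so no auxiliary level costs more than the first, up to constants.

The main batch of a pair affects the run only through a record with few possible values. A union bound over these values shows that fresh samples can stand in for the discarded ones. Algorithm 1 thus performs accurate value iteration on the empirical model.

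The KL upper bound follows from a sharp analysis of that model. The lower bound uses a random walk that is balanced under the worst-case distribution, although its downward jump is rare under the nominal one. Small errors in that rare probability accumulate over the whole horizon.

## 6 Conclusion

With a generative model, storing the transition kernel gives no first-order statistical advantage for $\phi$-divergence or transport uncertainty. One model-free algorithm reproduces the plug-in solution and attains the minimax rate for KL balls. Our results concern tabular problems with $(s,a)$-rectangular sets. Extending them to a single trajectory, and finding the optimal lower-order term, remain open.

## References

- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- M. Azar, R. Munos and H. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
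- Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei and Y. Yan (2026). Statistical foundations of reinforcement learning: a non-asymptotic perspective. arXiv:2610.41903.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- R. Frostig, R. Ge, S. Kakade and A. Sidford (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
- M. Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- G. Iyengar (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Y. Jiao and G. Li (2026). Provably efficient Q-learning for robust reinforcement learning. arXiv:2610.35656.
- Y. Jin, I. Karmarkar, A. Sidford and J. Wang (2024). Truncated variance reduced value iteration. *NeurIPS*.
- K. Khamaru, E. Xia, M. Wainwright and M. Jordan (2021). Instance-optimality in optimal value estimation: adaptivity via variance-reduced Q-learning. Preprint.
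- Z. Li, S. Wang and N. Si (2025). Near-optimal sample complexities of divergence-based S-rectangular distributionally robust reinforcement learning. arXiv:2505.12202.
- Z. Liu et al. (2022). Distributionally robust Q-learning. *ICML*.
- A. Maurer and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- A. Nilim and L. El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist and Y. Chi (2023, revised 2025). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
- A. Sidford, M. Wang, X. Wu, L. Yang and Y. Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- A. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
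- M. Wainwright (2019). Variance-reduced Q-learning is minimax optimal. Preprint.
- S. Wang, N. Si, J. Blanchet and Z. Zhou (2023). Sample complexity of variance-reduced distributionally robust Q-learning. Preprint.
- S. Wang and Z. Zhang (2026). Central limit theorem for two-time-scale approximate distributionally robust RL. arXiv:2605.08417.
- Y. Wang, Z. Deng, N. Bastian and S. Zou (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
- Y. Wang, S. Zou and Y. Wang (2024). Model-free robust reinforcement learning with sample complexity analysis. *UAI*; arXiv:2406.17096.
- W. Yang, L. Zhang and Z. Zhang (2022). Toward theoretical understandings of robust Markov decision processes: sample complexity and asymptotics. *Annals of Statistics*.

## A Notations and Lemmas

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

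We use Bernstein's inequality together with its empirical version (Maurer and Pontil, 2009). Let $Z$ be a fixed vector, and let $\nu$ be the empirical distribution of $n$ samples from $p$. With probability at least $1-Ce^{-\iota}$,
$$|(\nu-p)Z|\lesssim\sqrt{\frac{\iota\min\{\operatorname{Var}_pZ,\operatorname{Var}_\nu Z\}}{n}}+\frac{\iota\|Z\|}{n}.\tag{7}$$

The following lemmas are proved in Appendix E.

**Lemma A.1 (Interpolation).** Suppose that $\Phi(\theta)=\sum_ia_i\Phi(\theta_i)$, with at most $d$ terms and $|a_i|\le1$. Suppose that $\theta$ and all $\theta_i$ have gap at most $\Gamma$ at $(p,U)$. Then $X=g_\theta(U)-\sum_ia_ig_{\theta_i}(U)$ satisfies
$$p|X|\le2d\Gamma,\qquad\|X\|\le(d+1)(B+L\Gamma).$$

**Lemma A.2 (Decoupling).** Fix a call of Refine and a pair. Condition on $W$, on all auxiliary batches, and on the main batches of the other pairs. Then the sequence $(V_t)_t$ belongs to a list of at most $[(|\mathcal G|+1)(1+16dJM/h)]^d$ sequences. This list does not depend on the main batch of the pair.

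**Lemma A.3 (Dual variance).** Consider the schemes of Lemma 2.2 for TV, uncapped $\chi^2$, and capped KL. For each $p$ and $V\in\mathcal V$, there are $\theta\in\mathcal G$ and $q\in\mathcal P(p)$ with
$$p\,g_\theta(V)\ge qV-\xi,\qquad\operatorname{Var}_pg_\theta(V)\lesssim\Lambda\operatorname{Var}_qV+\Xi\operatorname{sp}(V)^2+1.$$
For TV and $\chi^2$, one may take $(\Lambda,\Xi)=(1,\sigma)$. For KL, one may take either $(1,\kappa\sigma)$ or $(\kappa(1+\sigma),\sigma e^\sigma)$.

**Lemma A.4 (Quadratic comparison).** In the setting of Lemma A.3, let $\epsilon\le1\le R\le H$, $\xi\le\epsilon/(8H)$, and
$$n\ge C\iota\Big(\frac{H^2(\Lambda R+\Xi R^2)}{\epsilon^2}+\frac{HM}{\epsilon}\Big).\tag{8}$$
Let $U\ge0$ have $\operatorname{sp}(U)\le R$. Put $\eta=\epsilon/(6HR)$ and $\tilde U=U+\eta(U-\min U)^2$, and suppose $\tilde U\in\mathcal V$. Let $p,p'$ be distributions for which (7), with $p'$ in place of $\nu$, holds for all $Z=g_\theta(\tilde U)$, $\theta\in\mathcal G$. Then, for every state $s$ and $r\in[0,1]$,
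$$U(s)\le r+\gamma\rho(p,U)\quad\Longrightarrow\quad\tilde U(s)<r+\gamma\rho(p',\tilde U)+\epsilon/H.$$

## B General Uncertainty Sets

Fix a call of Refine with $m_0\ge m_\ell$ for all $\ell$. Hats refer to its main batch, so $\nu_0=\hat p$.

**The good event.** Consider a refresh of level $j\ge1$. Its *test vectors* are all vectors
$$Z=\sum_ia_i\,g_{\theta_i}(U_j)-\sum_ia_i'\,g_{\theta_i'}(U_{j-1}).$$
Here $(\theta_i)$ and $(\theta_i')$ are lists of grid points with linearly independent features, and $a,a'$ are the coordinates in these lists of a common $\Phi(\theta)$, $\theta\in\mathcal G$. There are at most $(|\mathcal G|+1)^{2d+1}$ test vectors, and they are determined by $U_{j-1}$ and $U_j$.

The batch $\nu_j$ is drawn after these two vectors are fixed, so (7) applies to $(\nu_j-p)Z$. By a union bound over the list in Lemma A.2, it also applies to $(\hat p-p)Z$ and $(\hat p-p)|Z|$. The last of these gives $p|Z|\le2\hat p|Z|+C\iota\|Z\|/m_0$. Also $\operatorname{Var}_pZ\le\|Z\|\,p|Z|$. By the choice of $\iota$, with probability at least $1-\delta$,
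$$|(\nu_j-\hat p)Z|\lesssim\sqrt{\frac{\iota\|Z\|\,\hat p|Z|}{m_j}}+\frac{\iota\|Z\|}{m_j}\tag{9}$$
holds for all pairs, refreshes and test vectors. Call this event $\mathcal E$.

**Proposition B.1.** Write $\rho_\ell=\rho(\hat p,U_\ell)$ and $\Gamma_\ell(\theta)=\Gamma_\theta(\hat p,U_\ell)$. On $\mathcal E$, every refresh of level $\ell$ satisfies the following.

- (a) $|G_\ell(\theta)-\hat p\,g_\theta(U_\ell)|\le(h+\Gamma_\ell(\theta))/4$ for all $\theta\in\mathcal G_{\ell-1}$.
- (b) $|\max G_\ell-\rho_\ell|\le h$.
- (c) Every node has $\Gamma_\ell(\theta_{\ell,i})\le5\Delta_\ell$.
- (d) Every $\theta\in\mathcal G$ with $\Gamma_\ell(\theta)\le\Delta_\ell$ belongs to $\mathcal G_\ell$.

*Proof.* The vector $U_{j-1}$ was set either at the same time as $U_j$ or $2^{J-j}$ steps earlier. Each step raises the iterate by between $0$ and $h$. Hence $0\le U_{j-1}-U_j\le\Delta_j$. By (D2) and the monotonicity of $\rho$, for $j\le\ell$,
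$$0\le U_j-U_\ell\le\Delta_j-\Delta_\ell,\qquad\Gamma_j(\theta)\le\Gamma_\ell(\theta)+\Delta_j-\Delta_\ell.\tag{10}$$
We use induction over the refreshes.

*Part (a).* At level 0 the error is zero. Let $\ell\ge1$, fix $\theta\in\mathcal G_{\ell-1}$, and put $\Gamma=\Gamma_\ell(\theta)$. Both $F_{j-1}$ and $f_{j-1}$ are linear in the features, so interpolation at level $j$ reproduces them. Thus, for $j<\ell$, (4) gives
$$F_j(\theta)=F_{j-1}(\theta)+\nu_j\big(f_j(\theta)-f_{j-1}(\theta)\big)+\varepsilon_j,\qquad|\varepsilon_j|\le h/(8J).$$
Define $X_j=g_\theta(U_j)-f_j(\theta)$ for $j<\ell$, and $X_\ell=0$. Define $D_j=g_\theta(U_{j-1})-g_\theta(U_j)\ge0$. Telescoping, and using $\nu_0=\hat p$, we obtain
$$G_\ell(\theta)-\hat p\,g_\theta(U_\ell)=\sum_{j=1}^\ell(\nu_j-\hat p)Z_j+\sum_{j=0}^{\ell-1}\varepsilon_j,\qquad Z_j=X_{j-1}-D_j-X_j.\tag{11}$$
Each $Z_j$ is a test vector. For $j=\ell$, its first list is the single point $\theta$.

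By (10) and (D3),
$$\hat pD_j\le\rho_{j-1}-\hat p\,g_\theta(U_\ell)\le\Gamma+\Delta_{j-1},\qquad\|D_j\|\le B+L\Delta_j.$$
For $j<\ell$, (10) and part (c) show that $\theta$ and the level-$j$ nodes have gap at most $\Gamma+5\Delta_j$ at $(\hat p,U_j)$. So Lemma A.1 applies to $X_j$. With $x_j=1+\Gamma/\Delta_j$, these bounds give
$$\hat p|Z_j|\lesssim d\Delta_jx_j,\qquad\|Z_j\|\lesssim d(B+L\Delta_j)x_j.$$
Substitute into (9), and use the definition of $m_j$ and $\Delta_j\ge h$:
$$|(\nu_j-\hat p)Z_j|\lesssim\frac{d\,h\,x_j}{\sqrt{C_1}\,\iota}\le\frac{d(h+\Gamma)}{\sqrt{C_1}\,\iota}.$$
Since $dJ\le\iota$, the first sum in (11) is at most $(h+\Gamma)/8$ in absolute value when $C_1$ is large. The second is at most $h/8$. This proves (a).

*Parts (b)–(d).* By (10) and part (d) at level $\ell-1$, every grid point with $\Gamma_\ell\le\Delta_\ell$ lies in $\mathcal G_{\ell-1}$. For $\ell=0$ this is trivial. One such point has gap at most $\xi\le h/2$. Hence (a) gives
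$$\rho_\ell-7h/8\le\max G_\ell\le\rho_\ell+h/4,$$
which proves (b). A node with gap $\Gamma$ satisfies $\rho_\ell-\frac34\Gamma+\frac h4\ge\rho_\ell-h-2\Delta_\ell$, which proves (c). Finally, if $\Gamma_\ell(\theta)\le\Delta_\ell$, then
$$G_\ell(\theta)\ge\rho_\ell-\tfrac54\Delta_\ell-\tfrac h4\ge\max G_\ell-2\Delta_\ell.$$
So $\theta\in\mathcal N_\ell\subseteq\mathcal G_\ell$, which proves (d). ∎

**Proposition B.2.** On $\mathcal E$, if $\|W-\hat V^*\|\le\epsilon_0$, then the output of Refine satisfies (6) with tolerance $\zeta_0$.

*Proof.* Since $U_J=V_t$, Proposition B.1(b) shows that $Q(s,a)$ is within $h$ of $r(s,a)+\gamma\rho(\hat p_{s,a},V_t)$. Thus, whenever $s$ is raised, the updated policy satisfies $V_t(s)+h\le\hat{\mathcal T}^\pi V_t(s)$. As $V_0\le\hat V^*$, induction gives $V_t\le\hat V^*$, and the update is never clipped. Monotonicity then gives $V(s)\le\hat{\mathcal T}^\pi V(s)$ at the end, for every state that was ever raised.

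The error $e_t=\|\hat V^*-V_t\|$ is nonincreasing, and $e_0\le3\epsilon_0$. If $s$ is not raised at time $t$, then $\hat{\mathcal T}V_t(s)\le V_t(s)+3h$. Hence $\hat V^*(s)-V_t(s)\le\gamma e_t+3h$. It follows that $e_{t+1}\le e_t-h$ whenever $e_t\ge4Hh=\zeta_0$. Since $2^Jh\ge3\epsilon_0$, the final error is at most $\zeta_0$.

A state that was never raised has $V_0(s)\ge\hat V^*(s)-\zeta_0>W(s)-2\epsilon_0$. So $V(s)=V_0(s)=0\le\hat{\mathcal T}^\pi V(s)$. Now (1) gives $V\le\hat V^\pi$. ∎

**Proof of Theorem 4.1.** The auxiliary batches of a call have total size
$$\sum_{\ell=1}^J2^\ell m_\ell\lesssim\iota^4H^2(B\epsilon_0+L\epsilon_0^2)/\zeta_0^2$$
per pair. By (5), this is at most $n_0$ in every call. In particular, $m_0\ge m_\ell$. There are at most $K$ calls, which gives the sample bound. The memory holds $J+1$ records per pair, $J+1$ reference vectors, one histogram and the current tables.

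With probability at least $1-2K\delta$, in every call $\mathcal E$ holds and the plug-in value is within $\epsilon$ of $V^*$. The first call satisfies the hypothesis of Proposition B.2, since $\|\hat V^*\|\le H$. After a call with $\epsilon_0>8\epsilon$, the output is within $\epsilon_0/4+2\epsilon\le\epsilon_0/2$ of the next plug-in value. So the hypothesis holds in every call, including the last. ∎

**Proof of Corollary 4.2.** Take $\xi=1/(8n)$ and $n_0=\lfloor\alpha n/(2\log_2(2n))\rfloor$. Compute $\iota$ with tolerance $H/n$ and failure probability $\delta/(2\log_2(2n))$. Contraction, (D1) and Hoeffding's inequality give, at both batch sizes and with that failure probability,
$$\|\hat V^*-V^*\|\le H\Big(\xi+\max_{s,a}\max_{\theta\in\mathcal G}|(\hat p_{s,a}-p_{s,a})g_\theta(V^*)|\Big)\le2HB\sqrt{\iota/n_0}=:\epsilon.$$
Choose $\zeta$ to give equality in the second inequality of (5), where $L=0$. This $\zeta$ has the stated order. The assumption on $\alpha n$ ensures $H/n\le\zeta\le\epsilon\le H$. Theorem 4.1 applies, and $2Kn_0\le\alpha n$. ∎

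**Proof of Corollary 4.3.** Apply Corollary 4.2 with $\alpha=n^{-1/6}$, $\delta=1/n$ and, for $\phi$-divergences, $\kappa=\log n$. Then $\zeta=\widetilde O(n^{-5/8})$. With probability tending to one, every positive entry of the last empirical kernel exceeds $1/\kappa$. On this event the capped and uncapped plug-in estimators coincide. ∎

## C Upper Bounds for the Three Uncertainty Sets

Let $R\in[1,H]$ be at least $\min\{H,\operatorname{sp}(V^*)+3\}$. Run MLI with $\zeta=\epsilon$, $\xi=\epsilon/(8H)$, and $n=n_0$ satisfying (5) and (8). We apply Lemma A.4 three times. Each application fails with probability at most $\delta/2$.

1. Take $U=V^*$ and an optimal policy, and pass from $p_{s,a}$ to $\hat p_{s,a}$. The vector $\tilde U$ is deterministic, so (7) applies. By (1), $\hat V^*\ge\tilde U-\epsilon\ge V^*-\epsilon$.
2. Choose $U$ with $\tilde U=V^*+\epsilon$. This is possible because $v\mapsto v+\eta(v-v_0)^2$ is a bijection of $[v_0,\infty)$ with slope at least one, and the resulting $U$ has $\operatorname{sp}(U)\le R$. Every pair satisfies $\tilde U(s)\ge r(s,a)+\gamma\rho(p_{s,a},\tilde U)+\epsilon/H$. The contrapositive of the lemma, from $\hat p_{s,a}$ to $p_{s,a}$, gives $U\ge\hat{\mathcal T}U$. Hence $\hat V^*\le U\le V^*+\epsilon$.
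3. Theorem 4.1 now applies, so the output satisfies $V^*-2\epsilon\le V\le V^*+\epsilon$ and $\operatorname{sp}(V)\le R$. By Lemma A.2, (7) holds for all $g_\theta(\tilde V)$ and the last main batch. Apply the lemma to $V\le\hat{\mathcal T}^\pi V$, from $\hat p_{s,a}$ to $p_{s,a}$. This gives $V^\pi\ge V-\epsilon\ge V^*-3\epsilon$.

After rescaling $\epsilon$ and $\delta$, the number of samples per pair is
$$\widetilde O\Big(\frac{H^2(\Lambda R+\Xi R^2)}{\epsilon^2}+\frac{HM+H^2B}{\epsilon}+H^2L\Big).\tag{12}$$

**Proof of Theorem 4.4.** For KL, $\phi(w)\ge w$ when $w\ge e^2$. Hence the cap $\kappa=e^2+\sigma/p_\wedge$ does not change the true uncertainty sets. Take $R=H$. Use the first pair $(\Lambda,\Xi)$ of Lemma A.3 if $\sigma H\le1$, and the second otherwise. We have $\sigma e^\sigma\le(1+\sigma)(e^\sigma-1)$ and $\sigma\le\log(1/p_\wedge)$, so the first term of (12) is $\widetilde O(\Psi/\epsilon^2)$. The other terms are $\widetilde O(\kappa H^3/\epsilon)$, which is of no larger order because $\epsilon\le\min\{1,\sigma H\}$. ∎

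**Proof of Corollary 4.6.** For $\chi^2$, substitute $R=H$ and the parameters of Lemma 2.2 into (12). For TV, we have $\rho(p,V)\le(1-\sigma)\max V+\sigma\min V$. The Bellman equation then gives $\operatorname{sp}(V^*)\le(1-\gamma+\gamma\sigma)^{-1}\le1/\sigma$. Take $R=\min\{H,4/\sigma\}$ in (12). ∎

## D Lower Bound for the KL Uncertainty Set

**Proposition D.1.** Let $X\sim q$ take integer values in $[-z,z]$, with $q(0)\ge1/2$ and $0\le\mathbb EX\le1/H$. Let $z_+\ge1$ lie in its support. Let $p(x)\propto q(x)e^{\beta x}$, where $\beta>0$. Suppose that $\mathrm{KL}(q\|p)=\sigma$ and that all positive entries of $p$ are at least $2p_\wedge$. Put
$$w=\frac qp,\qquad\chi=p(w-1)^2,\qquad N=\big\lceil z+1+4\sqrt{H\,\mathbb EX^2}\big\rceil,\qquad u=\frac{200N\epsilon}{H^2z_+}.$$
Suppose that $\gamma\ge1/2$, $A\ge32$, $S\ge3N$ and
$$u\le\min\Big\{\frac1{10H},\ \frac{q(z_+)\min\{1,\beta\}}2,\ \frac{\chi}{8\beta z_+\|w\|}\Big\}.\tag{13}$$
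Then any learner as in Theorem 4.5 needs $cSAH^4\chi/(\beta N\epsilon)^2$ samples.

*Proof.* **Two step distributions.** The distribution $q$ has the smallest mean in the KL ball around $p$. Indeed, any $\bar q$ in that ball satisfies
$$\beta(\mathbb E_{\bar q}X-\mathbb E_qX)=\mathrm{KL}(\bar q\|q)+\sigma-\mathrm{KL}(\bar q\|p)\ge0.$$
Let $\tau=4u\beta z_+/\chi$ and $p'=(1-\tau)p+\tau q$. By (13), $\tau\|w\|\le1/2$, and so $p'\ge p/2$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\mathrm{KL}(q\|p')=\sigma-q\log(1+\tau(w-1))\le\sigma-\tau\chi+\tau^2\|w\|\chi\le\sigma-\tau\chi/2.$$
Obtain $q'$ from $q$ by moving mass $u$ from $z_+$ to $0$. Then $\mathrm{KL}(q'\|q)\le2u^2/q(z_+)\le u\beta$. The ratio $w'=q/p'=w/(1-\tau+\tau w)$ satisfies $w'(0)/w'(z_+)\le e^{\beta z_+}$. Therefore
$$\mathrm{KL}(q'\|p')=\mathrm{KL}(q'\|q)+\mathrm{KL}(q\|p')+u\log\frac{w'(0)}{w'(z_+)}\le\sigma.$$
Also $\mathrm{KL}(p'\|p)\le\tau^2\chi$.

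**The instances.** Form $\lfloor S/(3N)\rfloor$ copies of the line $\{1,\dots,3N\}$, and make any remaining states absorbing. Put $D=H/(8N)$ and $V(i)=H/2+Di$. Call $i$ *interior* if $z<i\le3N-z$. The other positions are absorbing, with reward $V(i)/H$. Interior positions have reward $V(i)/H-\gamma D\,\mathbb E_qX\in[0,1]$ under every action.

Each interior state $s$ has one good action $a_s$, chosen independently and uniformly. Its step distribution is $p$. All other actions have step distribution $p'$. The policy that always takes the good action has robust value $V$, so $V^*\ge V$.

**Near-optimal policies find many good actions.** Let $Y=N\lfloor S/(3N)\rfloor\ge S/6$. Suppose that a policy has $\sum_s\pi(a_s|s)\le Y/2$. Start uniformly on the $Y$ states in the middle thirds of the lines. Let the adversary use $q$ after good actions and $q'$ after the others. Each bad action at an interior state loses $\gamma Duz_+$ in the Bellman equation for $V$.

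Couple the first $\lfloor H\rfloor$ steps with a free walk that has steps $q$. The coupling fails with probability at most $Hu\le1/10$. By Kolmogorov's inequality, the free walk leaves the interior with probability at most $1/16$. Its law at any time puts mass at most $1/Y$ on each state. So at each of these times, a bad action is taken at an interior state with probability at least $1-\frac1{10}-\frac1{16}-\frac12>\frac13$.

Since $\sum_{t=1}^{\lfloor H\rfloor}\gamma^t\ge H/8$, the average loss is at least $HDuz_+/24>\epsilon$. A successful learner must therefore have
$$\mathbb E\sum_s\pi(a_s|s)\ge3Y/8.\tag{14}$$

**Information.** Let the learner use at most $n_{\rm tot}$ samples, of which $n_s$ are taken at $s$. Put $m=A/(450\tau^2\chi)$. Fix $s$, and stop the learner just before $n_s$ would exceed $m$. Compare each instance with the one in which all actions at $s$ are bad. The chain rule for KL, Pinsker's inequality and averaging over $a_s$ give
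$$\mathbb E\big[\pi(a_s|s)\mathbf 1\{n_s\le m\}\big]\le\frac1A+\sqrt{\frac{m\tau^2\chi}{2A}}\le\frac1{15}.$$
There are at most $3Y$ interior states, and at most $n_{\rm tot}/m$ of them have $n_s>m$. Thus the left side of (14) is at most $Y/5+n_{\rm tot}/m$. Hence $n_{\rm tot}\ge mY/8$. Substituting $\tau$ and $u$ proves the claim. ∎

**Proof of Theorem 4.5.** Write $\bar\sigma=\min\{1,\sigma\}$, and note that $\sigma\le\iota_0$. We apply Proposition D.1 to two walks.

*First walk: the adversary suppresses an upward step.* This mechanism is familiar from the earlier lower bounds cited in Section 1.2. Let $q(1)=b=1/(2H(1+\sigma))$ and $q(0)=1-b$, so that $z=z_+=1$ and $N\le5$. Choose $\beta$ with $\mathrm{KL}(q\|p)=\sigma$, and put $y=b(e^\beta-1)$. Direct calculation gives
$$\|w\|=1+y=e^{\sigma+b\beta},\qquad\chi=(1-b)\,y\,(1-e^{-\beta}).$$
From $be^\beta\le1+y$ we get $\beta\le\frac43(\sigma+\log(1/b))$. Thus $\beta\lesssim\iota_0$ and $b\beta\le1$. It follows that $p(0)\ge\frac34e^{-\sigma-1}$ and $p(1)\ge\max\{b,1-e^{-\sigma}\}$. Both are at least $2p_\wedge$.

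We have $\chi/\beta\gtrsim y/\iota_0$ and $y\ge\max\{e^\sigma-1,b\beta\}$. If $\beta\le1$, then also $\sigma\le y\le2b\beta$. Hence the right side of (13) is at least $c\min\{1/H,\sigma\}/\iota_0$, and (13) holds. Moreover,
$$\chi/\beta^2\gtrsim(e^\sigma-1+1/H)/\iota_0^2.$$
This gives the first two terms of $\Psi$, with a loss of $\iota_0^2$.

*Second walk: the adversary amplifies a rare downward step.* Let $a_0=(1-e^{-\sigma})/(8e)$. Let $z_-$ be the largest positive integer with $a_0e^{-z_--\sigma}/z_-\ge2p_\wedge$. If there is none, then $\sigma/p_\wedge\lesssim\iota_0e^\sigma$, and the first walk already gives the theorem.

Let $z_+$ be the least integer at least 4 with $e^{z_+}/z_+\ge8e^\sigma$. Both $z_\pm\lesssim\iota_0$. Take $\beta=1$, $q(z_+)=a/z_+$ and $q(-z_-)=a/z_-$, with the remaining mass at 0, where
$$a\Big(\frac{e^{z_+}-1}{z_+}-\frac{1-e^{-z_-}}{z_-}\Big)=e^\sigma-1.$$
The bracket lies in $[4e^\sigma,8e^{\sigma+1}]$, so $a_0\le a\le(1-e^{-\sigma})/4$. In particular, $a\asymp\bar\sigma$ and $q(0)\ge1/2$.

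We have $\mathbb EX=0$ and $\mathbb Ee^X=e^\sigma$. Hence $\mathrm{KL}(q\|p)=\sigma$ and $p(x)=q(x)e^{x-\sigma}$. All three entries of $p$ are at least $2p_\wedge$, and $p(-z_-)\lesssim p_\wedge$ by the maximality of $z_-$. Since $\|w\|=w(-z_-)\ge2$,
$$\chi\ge\tfrac14\,q(-z_-)\|w\|\gtrsim\frac{\bar\sigma^2}{\iota_0^2p_\wedge},\qquad N\lesssim\iota_0\sqrt{1+\bar\sigma H}.$$
The right side of (13) is at least $c\min\{1/H,\sigma\}/(\iota_0z_+)$, whereas $uz_+\lesssim\iota_0\epsilon/H$. So (13) holds. Proposition D.1 gives the bound
$$\frac{c\,SAH^4\bar\sigma^2}{\iota_0^4\,p_\wedge(1+\bar\sigma H)\epsilon^2}\ \gtrsim\ \frac{SAH^3\sigma\min\{1,\sigma H\}}{\iota_0^5\,p_\wedge\epsilon^2},$$
which is the third term of $\Psi$. ∎

## E Proof of Lemmas

**Proof of Lemma 2.2.** Condition (D2) holds because (2) and (3) are infima of functions that are affine in $\theta$ and nondecreasing in $V$.

*Duality.* We have $\rho(p,V)=\max_\theta p\,g_\theta(V)$, over $\lambda\ge0$ and $\mu\in\mathbb R$. For (2), this is Lagrangian duality with the Slater point $w\equiv1$. For (3), it is linear programming duality. Since $g_\theta(V)\le V-\lambda\sigma$, we may assume $\lambda\le2H/\sigma$.

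When $\mu\le\min V$, the infimum in (2) may be restricted to $w\le1$, so $g$ is nondecreasing in $\mu$. Likewise, $g$ is nonincreasing for $\mu\ge\max V$. We may therefore assume $\mu\in[\min V,\max V]$.

Let $\Theta$ be the box $\mu\in[0,2H]$, $\lambda\in[0,2H/\sigma]$. For uncapped $\chi^2$, shift the range of $\lambda$ upward by $\lambda_0=\xi/(2\sigma)$. This lowers the maximum by at most $\xi/2$. The stated values of $M$ follow from (2) and (3).

*The grid.* Put $\xi'=\min\{\xi/2,1/(3M)\}$ and $\tau=\xi'/(2M)$. Take a uniform grid with mesh at most $\tau$ times each side length. For every $\theta\in\Theta$, the box $(1-\tau)\theta+\tau\Theta$ contains a grid point $\theta'$. Concavity gives
$$g_{\theta'}(V)\ge g_\theta(V)-\xi'.\tag{15}$$
This proves (D1).

*Condition (D3).* It is immediate in the first two rows. For $\chi^2$, write $g(v)$ for (2) at $V(x)=v$. It equals
$$v-\lambda\sigma-\frac{(v-\mu)^2}{4\lambda}\quad\text{if }v\le\mu+2\lambda,\qquad\mu+\lambda-\lambda\sigma\quad\text{otherwise}.$$
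On $[0,2H]$ it is Lipschitz with constant $L_0=1+2\sigma H/\xi$. Take $\Phi=(1,\mu,\lambda,1/\lambda,\mu/\lambda,\mu^2/\lambda)$.

Write $\rho=\rho(p,V)$, and let $\theta$ have gap at most $\Gamma$. Then $\mu+2\lambda\ge p\,g_\theta(V)\ge\rho-\Gamma$. So every coordinate with $V(x)\le\rho-\Gamma$ is exactly linear in $\Phi(\theta)$ on the set of such $\theta$.

We approximate the other coordinates by zero. For $v\in[0,2H]$,
$$-3H\le g(v)+\frac{(\mu-v)_+^2}{4\lambda}\le2H.$$
Hence $p(\mu-V)_+^2/(4\lambda)\le2H+\Gamma$. By Cauchy–Schwarz, applied to the worst-case distribution, $(\mu-\rho)_+^2\le(1+\sigma)\,p(\mu-V)_+^2$. Therefore $g(\rho)\ge-3H-(1+\sigma)(2H+\Gamma)$. For $v>\rho-\Gamma$, we conclude that $2H\ge g(v)\ge g(\rho)-L_0\Gamma\ge-B-L\Gamma$. ∎

**Proof of Lemma A.1.** The features include $1$ and $\theta$, so $\sum a_i=1$ and $\sum a_i\theta_i=\theta$. Let $a=\sum a_i^+=1+\sum a_i^-\le d$, and
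$$\bar\theta=\frac1a\sum_ia_i^+\theta_i=\frac1a\Big(\theta+\sum_ia_i^-\theta_i\Big)\in\Theta.$$
With all functions evaluated at $U$,
$$X=\Big[a\,g_{\bar\theta}-\sum_ia_i^+g_{\theta_i}\Big]-\Big[a\,g_{\bar\theta}-g_\theta-\sum_ia_i^-g_{\theta_i}\Big].$$
Both brackets are nonnegative by concavity. By (D1), each has $p$-mean at most $a\Gamma$. This proves the first bound. The second follows from (D3), because linear functions of $\Phi$ cancel in $X$. ∎

**Proof of Lemma A.2.** The batch sizes are deterministic, so all batches can be drawn independently in advance. The main batch of the pair influences the run only through its level-0 record. This record has at most $d$ grid points and $d$ multiples of $h/(8dJ)$ in $[-M,M]$. Given the conditioning, each possible record determines one sequence of iterates. ∎

**Proof of Lemma A.3.** Let $\theta^*$ maximize $p\,g_\theta(V)$ over $\Theta$, with $\mu\in[\min V,\max V]$. Write $g=g_{\theta^*}(V)$. For the grid point $\theta$ in (15), the vector $g_\theta(V)-g+\xi'$ lies in $[0,3M]$ and has mean at most $\xi'$. Its variance is therefore at most 1. It suffices to bound $\operatorname{Var}_pg$ and to find $q$ with $pg\ge qV-\xi/2$.

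In all three cases, every $q\in\mathcal P(p)$ satisfies $p\{x:q(x)<p(x)/2\}\lesssim\sigma$. Hence
$$\operatorname{Var}_pV\le p(V-qV)^2\le2\operatorname{Var}_qV+C\sigma\operatorname{sp}(V)^2.\tag{16}$$

*TV.* Let $q$ be a worst-case distribution, so $pg=qV$. Since $g(x)$ is a 1-Lipschitz function of $V(x)$, (16) proves the claim.

*$\chi^2$.* Let $w(x)$ attain the infimum in (2). The point $\theta^*$ maximizes a differentiable function over all $\mu\in\mathbb R$ and $\lambda\ge\lambda_0$. The optimality conditions give $pw=1$ and $p(w-1)^2\le\sigma$, with equality if $\lambda>\lambda_0$. Thus $q(x)=p(x)w(x)$ lies in $\mathcal P(p)$, and $pg\ge qV-\lambda_0\sigma=qV-\xi/2$. The infimum in (2) is nonpositive, so
$$|g-V+\lambda\sigma|\le|w-1|\operatorname{sp}(V).\tag{17}$$
Together with (16), this proves the claim.

*KL.* Work on the support of $p$. Let $q$ be a worst-case distribution and $w=q/p$. By strong duality, $pg=qV$ and $w(x)$ attains the infimum in (2). So (17) holds. Since $(w-1)^2\le2\max\{1,w\}\phi(w)$, we have $p(w-1)^2\le2\kappa\sigma$. This gives the first pair $(\Lambda,\Xi)$.

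For the second pair, let $\omega=e^{\sigma+2}$ and $E=\{w\le\omega\}$. Outside $E$ we have $\phi(w)\ge(1+\sigma)w$. Hence $q(E)\ge1/(1+\sigma)$ and $p(E^c)\le\sigma/\omega$. Let $x_0$ minimize $V$ on $E$, and put $v_0=V(x_0)$. Obtain $g',V',w'$ from $g,V,w$ by replacing their values outside $E$ with their values at $x_0$.

By (2), $g(x')\le g(x)+w(x)(V(x')-V(x))$ for all $x,x'$. Apply this in both directions to $x\notin E$ and $x_0$. It gives $V(x)\le v_0$ and $0\le g'(x)-g(x)\le w(x)(v_0-V(x))$. Therefore
$$p(g'-g)^2\le\kappa\,q(v_0-V)_+^2\le\frac{\kappa\operatorname{Var}_qV}{q(E)}\le\kappa(1+\sigma)\operatorname{Var}_qV.$$
The middle step writes the variance as half the mean squared difference of two independent copies, and uses $V\ge v_0$ on $E$.

The primed vectors also satisfy (17), and $p(w'-1)^2\le2\omega\sigma+\omega^2p(E^c)\le3\omega\sigma$. Finally, $V'=\max\{V,v_0\}$, so $\operatorname{Var}_pV'\le\operatorname{Var}_pV$. Combining these bounds with (16) gives the second pair. ∎

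**Proof of Lemma A.4.** Apply Lemma A.3 to $(p,\tilde U)$ to obtain $\theta$ and $q$. Since $\eta R\le1$, we have $\operatorname{sp}(\tilde U)\le2R$ and $\operatorname{Var}_q\tilde U\le9\operatorname{Var}_qU$. By (D1), (7) and the AM–GM inequality,
$$\rho(p',\tilde U)\ge p'g_\theta(\tilde U)\ge q\tilde U-\eta\operatorname{Var}_qU-b,$$
where, by (8),
$$b=\xi+C\Big(\frac{\iota\Lambda}{\eta n}+\sqrt{\frac{\iota(\Xi R^2+1)}n}+\frac{\iota M}n\Big)<\frac{\epsilon}{2H}.$$
Put $v=qU$ and $v_0=\min U$. Then $q\tilde U-\eta\operatorname{Var}_qU=v+\eta(v-v_0)^2$. The hypothesis gives $U(s)\le r+\gamma v$, and in particular $U(s)-v\le1$. Hence
$$\tilde U(s)-r-\gamma\rho(p',\tilde U)\le\eta\big[(U(s)-v_0)^2-\gamma(v-v_0)^2\big]+b\le\eta\Big(2R+\frac{R^2}H\Big)+b<\frac\epsilon H.\qquad∎$$
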